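# The Vapnik-Chervonenkis Dimension of Intersections of n ≥ 2 Half-Spaces Matches Their Best-Case Capacity as the Dimension Grows

Claude

*Autonomous unpublished manuscript*

***Abstract*— A hyperplane in $\mathbb R^d$ shatters only $d+1$ points, although it can produce half of the labelings of twice as many. We show that this gap between all labelings and typical labelings closes when a second hyperplane is added. Fix a Boolean function of $n$ linear classifiers that depends on at least two of them, and let $d\to\infty$. Then the VC dimension is asymptotically equal to the best-case capacity. This is the largest $N$ such that, for each pair of class sizes, some $N$-point set admits a fixed positive fraction of the labelings with those sizes. As an application, convex polytopes with $n$ facets shatter at least $2.37\,dn$ points for every $n\ge2$ and all $d$ above an absolute constant. The general bound of Takács and Pataki is $dn+1$. For two facets and large $d$ we place the VC dimension between $(4.75-o(1))d$ and $8.5d$.**

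## I. Introduction

A *classifier* assigns a label $+1$ or $-1$ to each point of $\mathbb R^d$. It is *linear* if it has the form $l(\mathbf x)=\mathrm{sgn}(\mathbf w^T\mathbf x+b)$, where $\mathrm{sgn}(0)=+1$. For a *composition function* $f:\{+1,-1\}^n\to\{+1,-1\}$, put

$$\mathrm{POL}_f(d)=\{f(l_1,\dots,l_n): l_1,\dots,l_n\text{ are linear classifiers on }\mathbb R^d\}.$$

Following Takács and Pataki [1], we write $\mathrm{MIN}(d,n)$ and $\mathrm{MAX}(d,n)$ for the cases $f=\min$ and $f=\max$, and $\mathrm{MINMAX}(d,n)$ for their union. In these three classes, one label occupies a convex polytope with at most $n$ facets.

The *shatter coefficient* $s(\mathcal G,N)$ is the largest number of labelings that a class $\mathcal G$ produces on $N$ points. The *Vapnik-Chervonenkis (VC) dimension* $h(\mathcal G)$ is the largest $N$ with $s(\mathcal G,N)=2^N$.

We compare it with a much less demanding quantity. For $0<\rho\le1$, the *best-case capacity* $C_\rho(\mathcal G)$ is the largest $N$ with the following property. For each $k\in\{0,\dots,N\}$ there is an $N$-point set on which $\mathcal G$ produces at least $\rho\binom Nk$ of the labelings with exactly $k$ negative labels. The point set may depend on $k$, and for small $\rho$ most labelings may be missed. Clearly $h(\mathcal G)\le C_\rho(\mathcal G)$.

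The general lower bound of [1] is built on a set of $2d+1$ points shattered by two facets. We ask how far it can be improved when $n$ is fixed and $d$ grows. The answer is that it can be improved all the way to the capacity: if $f$ is fixed and depends on at least two arguments, then for every fixed $\rho$,

$$\lim_{d\to\infty}\frac{h(\mathrm{POL}_f(d))}{d}=\lim_{d\to\infty}\frac{C_\rho(\mathrm{POL}_f(d))}{d}.$$

We do not determine this limit. However, lower bounds on it become average-case calculations. One such calculation shows that it is at least $19n/8$ for $\mathrm{MIN}(d,n)$, $n\ge2$.

## II. Known facts

For $d,n\ge2$, Takács and Pataki [1] proved $h(\mathrm{MIN}(d,n))\ge dn+1$ and $h(\mathrm{MINMAX}(d,n))\ge dn+2$. The upper bound $O(dn\log n)$ is due to Blumer et al. [2].

Csikós, Mustafa and Kupavskii [3] showed that this order is attained for $d\ge4$. The construction in their preprint has at most $dn(\log_2n+4)/8$ points. This is below $dn+1$ for $n\le16$, and below our high-dimensional bound for $n\le30000$. For two facets and large $d$, we know of no published improvement on the range between $2d+1$ and the counting bound of about $9.1d$.

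Capacity goes back to Cover [4]. He showed that linear classifiers produce half of the labelings of $2(d+1)$ points in general position, while their VC dimension is $d+1$. For any class, Sauer's lemma [5] shows that $s(\mathcal G,N)\ge\rho2^N$ implies $h(\mathcal G)\ge N/2-O(\sqrt N)$. Relations of this kind were used for networks by Ji and Psaltis [6] and by Opper [7]. Theorem 2(b) below removes the factor $1/2$ for parity and majority networks of fixed width.

Kowalczyk [8] studied a different capacity, which is governed by unfavorable point sets and can be smaller than the VC dimension. Ours is optimized over point sets.

The closest geometric precedent is due to García-Colín and Larman [9]. They found about $2d$ points for which every labeling becomes linearly separable after two points are deleted. Like Ramírez Alfonsín [10], they use Lawrence oriented matroids, whose sign patterns correspond to monotone paths in a matrix. Our Lemma 1 is a block version of that device.

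Say that a real $N\times D$ matrix $A$ *produces* $\sigma\in\{+1,-1\}^N$ if some $w$ satisfies $\sigma_i(Aw)_i>0$ for all $i$. We need two standard facts.

- **(F1)** If $D\le N/2$, then $A$ produces at most $\sum_{i\le D}\binom Ni\le2^{NH(D/N)}$ sign vectors, where $H$ is the binary entropy function [4]. Consequently $h(\mathrm{POL}_f(d))$ and $C_\rho(\mathrm{POL}_f(d))$ are $O(d)$ for fixed $f$ and $\rho$.
- **(F2)** The Vandermonde matrix with rows $(1,t_i,\dots,t_i^{D-1})$ and distinct $t_i$ produces every sign vector that changes sign at most $D-1$ times in the order of the $t_i$.

## III. New Lower Bounds

Throughout this section, $f$ is fixed and depends on at least two of its $n$ arguments. Vector inequalities are coordinatewise, and distances are Euclidean. We write $\mathbf 1$ for the all-ones vector and $e_j$ for the $j$th unit vector.

### A. Giving each hyperplane its own point set

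A *design* of *size* $N$ is a tuple $(A_1,\dots,A_n)$ of matrices with $N$ rows. If $A_j$ has $D_j\ge1$ columns, the design has *width* $D=(D_1,\dots,D_n)$ and *rate* $D/N$. It *realizes* a labeling $y$ if

$$y_i=f(\sigma^1_i,\dots,\sigma^n_i)\qquad(i=1,\dots,N)$$

for some vectors $\sigma^j$ produced by $A_j$. It is *complete* if it realizes every labeling.

Points $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$ give a design in which every matrix has rows $(\mathbf x_i^T,1)$. It realizes exactly the labelings of $\mathrm{POL}_f(d)$, since a slight increase of the biases makes all inequalities strict. Conversely, if $(A,\dots,A)$ is complete, then the rows of $A$ are shattered.

Let $\mathcal Q\subset[0,\infty)^n$ be the closure of the set of vectors that are at least the rate of some complete design. It has three simple properties.

- **(Q1)** $\mathcal Q$ is convex and is closed under increasing coordinates. Convexity holds because block-diagonal sums of complete designs are complete, and their sizes and widths add.
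- **(Q2)** If $f$ depends on its $j$th argument, then $e_j\in\mathcal Q$. Take $A_j$ to be the identity matrix, take each other matrix to be a single column of ones, and let $N\to\infty$.
- **(Q3)** If $a$ is a rational interior point of $\mathcal Q$, then for every sufficiently divisible $m$ there is a complete design of size $m$ and width $ma$. Take a block-diagonal sum of copies of a complete design of rate at most $a$, and append zero columns.

The following lemma lets one matrix imitate many block-diagonal matrices.

**Lemma 1 (staircases):** Let the rows of a matrix $B$ be split into groups $G_1,\dots,G_K$. There is a matrix $B'$ of the same dimensions with the following property. Suppose that $I_1,\dots,I_K$ are nonempty sets of column indices with $\max I_k<\min I_{k+1}$. If the submatrix $B[G_k,I_k]$ produces $\sigma|_{G_k}$ for every $k$, then $B'$ produces $\sigma$.

*Proof.* Put $B'_{it}=M^{kt}B_{it}$ for $i\in G_k$, where $M$ is large. Given the sets $I_k$, define

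$$\mu_1=0,\qquad \mu_{k+1}=\mu_k+\max I_k+\tfrac12.$$

For $t\in I_r$, the sequence $k\mapsto kt-\mu_k$ has increments $t-\max I_k-\frac12$. These are positive for $k<r$ and negative for $k\ge r$, so the sequence has a strict maximum at $k=r$.

Let $(w_t)_{t\in I_r}$ be weights with which $B[G_r,I_r]$ produces $\sigma|_{G_r}$. Put $w'_t=M^{\mu_r-rt}w_t$ for $t\in I_r$, and $w'_t=0$ on unused columns. For $i\in G_k$,

$$M^{-\mu_k}(B'w')_i\longrightarrow\sum_{t\in I_k}B_{it}w_t\qquad(M\to\infty).$$

Hence $B'$ produces $\sigma$ for large $M$. There are finitely many choices of $\sigma$ and of the sets $I_k$, so one $M$ serves for all of them. ■

Using different matrices for different hyperplanes therefore costs nothing asymptotically.

**Lemma 2:** Let $\delta=\min\{s:s\mathbf 1\in\mathcal Q\}$. Then $\delta>0$ and $h(\mathrm{POL}_f(d))/d\to1/\delta$.

*Proof.* Let $s>\delta$ be rational. By (Q3) there is a complete design $(A_1,\dots,A_n)$ of some size $m$ and width $sm\mathbf 1$. Form a matrix with $K$ groups of $m$ rows and $K+n-1$ blocks of $sm$ columns. Put $A_j$ in position $(k,k+j-1)$ for all $k$ and $j$, and zeros elsewhere.

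For each $j$, the matrix $B'$ of Lemma 1 produces every concatenation of $K$ sign vectors produced by $A_j$. Thus $(B',\dots,B')$ is complete, and $Km$ points are shattered in dimension $(K+n-1)sm$. The VC dimension is nondecreasing in $d$, so $\liminf h(\mathrm{POL}_f(d))/d\ge1/s$. This holds for every rational $s>\delta$, and (F1) then forces $\delta>0$.

Conversely, $N$ shattered points in $\mathbb R^d$ give $(d+1)/N\ge\delta$. ■

### B. From typical labelings to all labelings

The main step is to let the classifier choose among $L$ large designs after seeing the labeling. Placing the designs side by side would multiply the width by $L$. Instead, we connect them to $L$ staircases that slowly spread apart and then come together again. The staircases consist of complete designs, so they shatter points of their own.

They spread apart because some hyperplanes use slightly more columns per point, while others use slightly fewer. Along a tangent to $\mathcal Q$, this exchange has only a second-order cost. This is the step that requires two hyperplanes.

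**Lemma 3 (switching):** Let $u\ge0$ and $u\notin\mathcal Q$. There is $\gamma>0$ such that the following holds for every $L\ge1$ and all sufficiently large $N$, depending on $u$ and $L$. Any $L$ designs $F_1,\dots,F_L$ of size $N$ and common width $D\le Nu$ can be combined into one design with $N$ distinguished rows, such that

1. it realizes every labeling whose restriction to the distinguished rows is realized by some $F_\ell$;
2. its rate has distance at least $\gamma/L^2$ from $\mathcal Q$.

Its size, width and distinguished rows do not depend on the entries of the $F_\ell$.

*Proof. Step 1: a tangent that separates $u$.* By (Q1) and (Q2), the unit ball around $x_1=2\cdot\mathbf 1$ lies in $\mathcal Q$. Let $x_*$ be the last point of $\mathcal Q$ on the segment from $x_1$ to $u$. Choose $x_0$ strictly between $x_1$ and $x_*$. It is an interior point of $\mathcal Q$. Let $v$ be a boundary point nearest to $x_0$, and put

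$$R=|x_0-v|,\qquad\lambda=(x_0-v)/R,\qquad\psi(x)=\lambda^T(x-v).$$

A supporting hyperplane of $\mathcal Q$ at $v$ must be tangent to the ball of radius $R$ around $x_0$. Hence $\psi\ge0$ on $\mathcal Q$. It follows that $\psi(x_1)\ge1$, and, by (Q1), that $\lambda\ge0$.

Write $u=x_0+s(x_0-x_1)$. Then $s\ge|u-x_*|/|x_*-x_1|>0$ and $\psi(u)\le R-s(1-R)$. Since $R\le|x_0-x_*|$, we can fix $x_0$ so close to $x_*$ that

$$\Delta:=-\psi(u)>0.$$

The vector $\lambda$ has at least two nonzero coordinates. Indeed, suppose $\lambda=e_j$. By (Q2), some $e_i$ with $i\ne j$ lies in $\mathcal Q$. Then $-v_j=\psi(e_i)\ge0$, so $\psi(u)=u_j-v_j\ge0$, a contradiction.

Consequently $\lambda^\perp$ is not covered by the coordinate hyperplanes. Fix $z\in\lambda^\perp$ with $|z_j|\ge2$ for all $j$.

*Step 2: complete designs near the tangent.* Put $U=\max(1,u_1,\dots,u_n)$. Fix $\eta\in(0,1)$ with

$$\eta|z|<R,\qquad 8U\eta|z|^2/R\le\Delta.$$

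Given $L$, let $\theta=\eta/L^2$ and $\tau=L^2\theta^2|z|^2/R$. Then $0<\tau<R$ and $\tau\le\theta\Delta/(8U)$. For $|\ell|\le L$, the squared distance from $v+\tau\lambda+\ell\theta z$ to $x_0$ is at most

$$(R-\tau)^2+R\tau<R^2.$$

These points are therefore interior to $\mathcal Q$. Approximate $v+\tau\lambda$ and $\theta z$ by rational vectors $a$ and $b$ such that all the points $a\pm\ell b$, $1\le\ell\le L$, are interior, and

$$|b_j|\ge\theta\ \text{ for all }j,\qquad\psi(a)\le\theta\Delta/(4U).$$

By (Q3), there are complete designs $E^+_\ell$ and $E^-_\ell$ of a common size $m$ and of widths $m(a+\ell b)$ and $m(a-\ell b)$. Let $W$ be the largest coordinate of these widths. None of these choices depends on $N$.

*Step 3: the staircases.* Let $K=\lceil UN/(m\theta)\rceil$. Take $K$ groups of $m$ rows, then one group of $N$ distinguished rows, then $K$ more groups of $m$ rows. *Route $\ell$* assigns to these groups the designs

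$$\underbrace{E^+_\ell,\dots,E^+_\ell}_{K},\ F_\ell,\ \underbrace{E^-_\ell,\dots,E^-_\ell}_{K}.$$

We build the $j$th matrix as follows. Route $\ell$ first skips $\ell W$ columns if $b_j>0$, and $(L-\ell)W$ columns if $b_j<0$. It then places the $j$th matrices of its designs in consecutive column intervals, one in each row group.

Compare two routes $\ell\ne\ell'$. After $k$ designs $E^+$, their starting columns differ by

$$|\ell-\ell'|\,(W+km|b_j|).$$

The middle design does not change this difference. After $k$ designs $E^-$, the difference is

$$|\ell-\ell'|\,(W+(K-k)m|b_j|).$$

Thus it is always at least $W$, and in the middle group it is at least $Km\theta\ge D_j$. So blocks of different routes never overlap. Fill the unused entries with zeros, and apply Lemma 1 to each of the $n$ matrices.

If $F_\ell$ realizes the middle part of a labeling, use route $\ell$ in all $n$ matrices. The other designs on that route are complete, so property 1 holds.

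The new design has size $N'=N+2Km$, and width $D'=LW\mathbf 1+2Kma+D$ suffices. Since $\psi$ is affine and $\lambda\ge0$,

$$N'\psi(D'/N')=LW\lambda^T\mathbf 1+2Km\,\psi(a)+N\psi(D/N)\le-\Delta N/2+O(1).$$

Here $O(1)$ is bounded as $N\to\infty$. Also $N'\le3UN/\theta+O(1)$. For large $N$ we obtain $\psi(D'/N')\le-\Delta\theta/(7U)$. Since $\psi\ge0$ on $\mathcal Q$ and $|\lambda|=1$, property 2 holds with $\gamma=\Delta\eta/(7U)$. ■

A *random design* is a finitely supported distribution on designs of a common size and width. It has *reliability* $\rho$ if each fixed labeling is realized with probability at least $\rho$.

The next lemma turns high reliability into a list whose length does not grow with the size. Its last step is the familiar sampling argument for reducing randomness, as in [11].

**Lemma 4 (repair):** Suppose a random design of size $m$ and rate $x$ has reliability $1-\varepsilon$, where $\varepsilon>0$. Put $L=\lceil m/\varepsilon^2\rceil$. For every $K$ there are $L$ designs of size $Km$ and common rate at most $x+2\varepsilon\mathbf 1$, such that every labeling is realized by one of them.

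*Proof.* Write $D=mx$, and put

$$q_j=\lceil m/D_j\rceil,\qquad T_j=K+\lfloor2\varepsilon K\rfloor(q_j-1).$$

Draw $K$ independent designs $(A^k_1,\dots,A^k_n)$. The $j$th new matrix has $K$ groups of $m$ rows and $T_j$ blocks of $D_j$ columns. Fill every block in row group $k$ with a copy of $A_j^k$.

Perturb the entries generically, so that within each row group any $q_j$ consecutive blocks together have rank $m$. If the perturbation is small, each block still produces all the sign vectors it produced before. Now apply Lemma 1. The rate is as required, because $T_jD_j\le KD_j+2\varepsilon Km$.

Fix a labeling. Call group $k$ *bad* if the $k$th sample does not realize its labels. Suppose there are at most $2\varepsilon K$ bad groups. Going through the groups in order, we can then allot one column block of the $j$th matrix to each good group and $q_j$ blocks to each bad group. On a bad group, every matrix produces all sign vectors. Since $f$ is not constant, the whole labeling is realized.

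By Hoeffding's inequality, the construction fails for the fixed labeling with probability at most $e^{-2\varepsilon^2K}$. So $L$ independent repetitions all fail with probability at most $e^{-2mK}<2^{-mK}$. A union bound over the labelings completes the proof. ■

**Theorem 1:** Let $f$ depend on at least two arguments, and fix $u\in\mathbb R^n$ and $\rho>0$. Suppose that for infinitely many $N$ there is a random design of size $N$, rate at most $u$ and reliability $\rho$. Then $u\in\mathcal Q$.

*Proof.* We may assume $\rho<1$. Suppose $u\notin\mathcal Q$, and take $\gamma$ from Lemma 3. Choose $L$ so large that $\varepsilon=(1-\rho)^L$ satisfies $2\sqrt n\,\varepsilon<\gamma/L^2$.

For one sufficiently large $N$, combine $L$ independent samples by Lemma 3. The result is a random design of reliability $1-\varepsilon$, whose rate $x$ has distance at least $\gamma/L^2$ from $\mathcal Q$. Hence $u'=x+2\varepsilon\mathbf 1$ is still outside $\mathcal Q$.

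Lemma 4 now gives lists of designs of arbitrarily large size and rate at most $u'$. All these lists have the same length, and each list realizes all labelings. Apply Lemma 3 again, this time to $u'$ and such a list. We obtain a complete design whose rate is outside $\mathcal Q$, contrary to the definition of $\mathcal Q$. ■

We can now prove the main result.

**Theorem 2:** Let $f$ depend on at least two arguments, and fix $0<\rho\le1$. The limit $c(f)=\lim_{d\to\infty}h(\mathrm{POL}_f(d))/d$ exists, and the following hold.

(a) $C_\rho(\mathrm{POL}_f(d))/d\to c(f)$.

(b) Suppose also that negating the arguments in some fixed set $J$ always negates $f$, as for parity or for majority with odd $n$. Then the largest $N$ with $s(\mathrm{POL}_f(d),N)\ge\rho2^N$ is $(c(f)+o(1))d$.

*Proof.* Lemma 2 gives $c(f)=1/\delta$. The quantities in (a) and (b) are finite by (F1), and both are at least the VC dimension. Let $N$ denote either of them, and suppose $N\ge\alpha(d+1)$ for infinitely many $d$, where $\alpha>0$. It suffices to show $\delta\le1/\alpha$.

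(a) Fix an integer $q\ge3$ and put $m=\lceil N/q\rceil$. Choose $k$ uniformly among the at most $q+1$ multiples of $m$ in $[0,N]$. Take the point set provided for $k$ by the definition of $C_\rho$. Order it uniformly at random, and discard its last $m$ points. This gives a random design of size $N-m$ and width $(d+1)\mathbf 1$.

Any fixed labeling of $N-m$ positions can be extended to $N$ positions so that its number of negative labels is a multiple of $m$. With probability at least $1/(q+1)$, this multiple is the chosen $k$. The random order then turns the extension into a uniformly random labeling of the point set with $k$ negative labels. So the design has reliability $\rho/(q+1)$.

For large $d$, each coordinate of its rate is at most $1/(\alpha(1-2/q))$. Apply Theorem 1 and let $q\to\infty$.

(b) Take the design of an $N$-point set with at least $\rho2^N$ labelings. Choose independent uniform signs $\xi_1,\dots,\xi_N$, and multiply row $i$ of $A_j$ by $\xi_i$ for every $j\in J$. The new design realizes $y$ exactly when the old one realizes $(\xi_iy_i)_i$. Its reliability is therefore $\rho$, and Theorem 1 gives $\delta\le1/\alpha$. ■

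The assumption of two arguments cannot be dropped. For a single hyperplane and $\rho=1/2$, the two quantities in (b) differ by Cover's factor of 2.

### C. Convex polytopes

We now take $f=\min$. By (F2), a facet can cut off an interval of an ordered point set at the price of two columns. We give the facets independent random orders, so that each negative point has more than one chance to lie in a long negative interval.

For $S\subset\{1,\dots,m\}$ and an ordering of $\{1,\dots,m\}$, a *run* is a maximal interval of the ordering that consists of elements of $S$. The recursion in the next proof is a form of the leaf-removal analysis of Karp and Sipser [12].

**Lemma 5:** Choose two independent uniformly random orderings. The expected minimum number of their runs needed to cover $S$ is at most $(4/19+o(1))m$, uniformly in $S$.

*Proof.* By passing to subsequences, we may assume $|S|/m\to p$. Put $t=1-p$. The first ordering has $(pt+o(1))m$ runs in expectation. This settles the cases $p=0$ and $p\ge0.7$, since $0.21<4/19$. Assume from now on that $0<p<0.7$.

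Each point of $S$ lies in a *first run* and in a *second run*. Starting with $Y_0=\emptyset$, define:

- $X_i$ is the set of points of $S$ whose second run contains no other point of $Y_i$;
- $Y_{i+1}$ is the set of points of $S$ whose first run contains no other point of $X_i$.

By induction, the sets $X_i$ decrease and the sets $Y_i$ increase. Fix $i$. Select the first runs that contain at least two points of $X_i$, and the second runs that meet $Y_{i+1}$.

The selected runs cover $S$. Indeed, consider a point whose first run is not selected. If it belongs to $X_i$, then it belongs to $Y_{i+1}$. Otherwise its second run contains a point of $Y_i\subset Y_{i+1}$. In both cases its second run is selected.

Whether a run is selected can be decided by exploring runs of the two orderings alternately, to a depth depending only on $i$. Reveal the neighbors in the orderings one at a time. During any bounded number of steps, each revealed neighbor is a new point with probability $1-o(1)$, and it belongs to $S$ with conditional probability $p+o(1)$. Thus the exploration converges in distribution to an almost surely finite tree with independent branches.

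In this limit, the run through a given point contains $j$ other points with probability $(j+1)t^2p^j$. If each of them has some property independently with probability $z$, then none has it with probability

$$\varphi(z)=\frac{t^2}{(t+pz)^2}.$$

So the limiting probabilities of membership in $X_i$ and $Y_i$ satisfy

$$y_0=0,\qquad x_i=\varphi(y_i),\qquad y_{i+1}=\varphi(x_i).$$

A run counted by its first point has length $\ell\ge1$ with limiting probability $tp^{\ell-1}$. It contains at least one point with the property with probability $z/(t+pz)$, and at least two with probability $pz^2/(t+pz)^2$. Hence the expected number of selected runs, divided by $m$, tends to

$$\beta_i=pt\left(\frac{px_i^2}{(t+px_i)^2}+\frac{y_{i+1}}{t+py_{i+1}}\right).$$

The monotone sequences $px_i/t$ and $py_i/t$ have limits $r$ and $r'$, which satisfy

$$r(1+r')^2=r'(1+r)^2=p/t.$$

Thus $(r-r')(1-rr')=0$. If $rr'=1$, then $p/t=(1+r)^2/r\ge4$, contrary to $p<0.7$. Therefore $r=r'$ and $t=1/(1+r(1+r)^2)$. Substitution gives

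$$\lim_{i\to\infty}\beta_i=\frac{r(1+2r)}{(1+r)^2\,(1+r(1+r)^2)}.$$

Write $r=\frac12+\xi$, so that $\xi\ge-\frac12$. The denominator minus $19/4$ times the numerator equals

$$\tfrac1{32}+\tfrac9{16}\xi+\xi^2\left(\tfrac{47}4+\tfrac{33}2\xi+\tfrac{13}2\xi^2+\xi^3\right)\ \ge\ \tfrac1{32}+\tfrac9{16}\xi+\tfrac72\xi^2.$$

The last quadratic has negative discriminant, so it is positive. Hence $\beta_i<4/19$ for some $i$. ■

**Theorem 3:** For each fixed $n\ge2$,

$$\lim_{d\to\infty}\frac{h(\mathrm{MIN}(d,n))}d\ge\frac{19}8\,n.$$

Moreover, there is an absolute constant $d_0$ such that for all $n\ge2$ and $d\ge d_0$,

$$h(\mathrm{MINMAX}(d,n))\ge h(\mathrm{MIN}(d,n))\ge2.37\,dn.$$

*Proof.* Fix $\varepsilon>0$, and choose $m$ so that the expectation in Lemma 5 is at most $(4/19+\varepsilon)m$ for every $S$. Divide $N=Km$ rows into $K$ groups of size $m$. For each facet, list the groups consecutively and order each group uniformly at random, all choices being independent. Give the facet a Vandermonde matrix for this ordering with

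$$\lfloor2(4/19+2\varepsilon)N/n\rfloor+1$$

columns. This defines a random design.

Fix a labeling. For each group, independently choose a uniformly random ordered pair of distinct facets. Cover the negative points of the group by a minimum number of runs of their two orderings, using a fixed rule to break ties. Assign each run to its facet.

For a given facet, the numbers of runs received from different groups are independent and at most $m$. By symmetry, each has mean at most $(4/19+\varepsilon)m/n$. Let $K$ be large, independently of the labeling. By Chebyshev's inequality, with probability at least $1/2$ no facet receives more than $(4/19+2\varepsilon)N/n$ runs.

In that event, (F2) lets each facet be negative exactly on its own runs, and the minimum of the $n$ signs is the desired labeling. So the design has reliability $1/2$. Applying Theorem 1 and letting $\varepsilon\to0$ gives $\delta\le8/(19n)$. The first statement follows from Lemma 2.

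For the second statement, choose $d_0$ so that $h(\mathrm{MIN}(d-2,k))\ge2.37\,dk$ for $k\in\{2,3\}$ and all $d\ge d_0$. Write $n=\sum_i n_i$ with $n_i\in\{2,3\}$. Take a largest set in $\mathbb R^{d-2}$ shattered by $\mathrm{MIN}(d-2,n_i)$, and embed it in $\mathbb R^d$ by $\mathbf x\mapsto(\mathbf x,i,i^2)$.

To each affine function used for the $i$th set, add $M(x_d-2ix_{d-1}+i^2)$, where $M$ is large. This term vanishes on the $i$th set and is at least $M$ on the others. The sets can therefore be labeled independently, and their union is shattered by $\mathrm{MIN}(d,n)$. ■

For two facets, this is within a factor of $1.8$ of the truth.

**Theorem 4:** For all sufficiently large $d$,

$$(4.75-o(1))d\le h(\mathrm{MIN}(d,2))\le h(\mathrm{MINMAX}(d,2))<8.5d.$$

*Proof.* Only the last inequality remains to be shown. Take any $N=4\lfloor17d/8\rfloor$ points, and count the labelings with exactly $N/2$ negative labels.

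If a member of $\mathrm{MIN}(d,2)$ produces such a labeling, one of its two linear classifiers is negative on at least $N/4$ points. Once the signs of this classifier are given, the signs of the other matter on at most $3N/4$ points. By (F1), the number of these labelings is at most

$$2^{N\left(H(2/17)+\frac34H(8/51)+o(1)\right)}.$$

Here $H(2/17)<0.523$ and $H(8/51)<0.628$, so the bound is below $2^{0.995N}$ for large $d$. The same bound holds for $\mathrm{MAX}(d,2)$. Since $2\cdot2^{0.995N}<\binom N{N/2}$ for large $N$, the points are not shattered. ■

## IV. Conclusion

For every fixed composition function that depends on at least two hyperplanes, the VC dimension and the best-case capacity have the same leading term as $d\to\infty$. For convex polytopes, this raises the bound $dn+1$ to $2.37\,dn$ for all $n\ge2$ and $d\ge d_0$. The argument gives no explicit value of $d_0$.

Three questions remain open. The first is the value of the limit for two facets, which lies between $4.75$ and $8.5$. The second is whether $\rho$ may tend to zero subexponentially in Theorem 2. The third concerns $\mathrm{MINMAX}(d,n)$: it inherits our lower bounds, but Theorem 2 does not cover it, because its composition function may change with the labeling.
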